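# Dimensionality Reduction for Mixture Families on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction for the Hellinger distance has been studied for finite lists of distributions. A statistical model is usually an infinite family: a topic model, for instance, consists of all mixtures of $r$ distributions over a vocabulary of size $d$. We ask whether such a family can be reduced all at once, to a simplex whose dimension does not depend on $d$.

We show that it can. Every family of distributions with an $r$-dimensional linear span maps with $\varepsilon$-distortion into a simplex of dimension $O(\varepsilon^{-2}r(\log r+\varepsilon^{-1/2}))$. The guarantee is multiplicative, holds for every pair, and needs no smoothness or separation assumption. Projections cannot achieve this. A map that is linear, or even differentiable, in the square roots of the probabilities may need $\Omega(r\log(d/r))$ dimensions, and a Markov kernel may need $d-1$.

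## 1 Introduction

Kyng, Phillips and Venkatasubramanian [11] asked for a dimensionality reduction that preserves Hellinger distances and whose outputs are again distributions. Their map takes square roots, applies a random projection, normalizes, and squares. It sends $n$ points from an inner region of the simplex to a simplex of dimension $O(\varepsilon^{-2}\log n)$.

Their motivation is inference on objects such as documents and topics. The distributions compared during inference, however, are seldom a list fixed in advance. With $r$ topics, any mixture of the topics may arise. This suggests a different question: *can all mixtures of $r$ distributions be reduced simultaneously, to a dimension that depends only on $r$ and $\varepsilon$?*

For Euclidean distance the answer is immediate, because the mixtures lie in an $r$-dimensional subspace. For total variation it follows from Talagrand's theorem on subspaces of $L_1$ [17]. Hellinger distance is not given by a norm. The square roots of the mixtures of just two topics can span all $d$ dimensions, and each word can become important at its own scale near the boundary. It is therefore not clear that any bound independent of $d$ exists, even for large constant distortion.

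We prove that $O(r\log r)$ dimensions suffice for each fixed $\varepsilon$. This is within a factor $O(\log r)$ of optimal, since the family itself can have dimension $r-1$. We also show that for projections the answer is $\Theta(r\log d)$ when $r\geq 6$ and $d\ge r^2$. The main theorem extends to arbitrary sample spaces, and to the Jensen–Shannon and triangular divergences.

Our map depends on the span of the family. We do not give an efficient algorithm for it, and we do not know whether the factor $\log r$ or the dependence on $\varepsilon$ can be improved.

### 1.1 Background

Bhattacharya, Kar and Pal [4] observed that the Johnson–Lindenstrauss lemma applies to Hellinger distance if the target may be Euclidean. Abdullah et al. [1] removed the inner-region restriction of [11] by placing a small copy of the Euclidean image near the center of a simplex. We use their device in our last step. The bounds in all three papers grow with the number of points. Random projections also preserve smooth manifolds [2, 5], but those bounds involve curvature or reach, which $r$ does not control here.

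The local Hellinger covering numbers of the mixtures of $r$ distributions are bounded in terms of $r$ alone [7]. Their square roots thus form a doubling subset of Hilbert space. Lang and Plaut [12] asked whether every such set embeds in bounded dimension with bounded distortion, and a recent preprint [15] answers this negatively. The general results [8, 3] preserve a power $\alpha<1$ of the distance. For mixture families we preserve the distance itself.

Several of our tools have precedents. Our weights are a position-dependent variant of the multiscale Lewis weights of Jambulapati, Lee, Liu and Sidford [9], whose general sparsification bound depends on the range of scales preserved. We construct the weights by the contraction method of Cohen and Peng [6]. Rotating slowly on a logarithmic scale goes back to John [10], and adding corrections in normal directions goes back to Nash [14]. Naor and Neiman [13] and Tao [18] used the Lovász local lemma to choose an embedding scale by scale.

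### 1.2 Overview and Paper Outline

We cut the square-root map into local pieces at infinitely many scales, compress each scale, and add the results. There are two difficulties. First, every cut lengthens curves a little, and these errors can diverge when summed over scales. We cut along ellipsoids whose shapes make the total error at most a small multiple of the Fisher information. Second, arbitrarily many scales can contribute equally to one distance, and they must share boundedly many coordinates. We place each new scale almost orthogonally to the tangent space of the map built so far. That space has dimension at most $r$, however many scales have been added.

Section 2 gives definitions. Section 3 states the main results and proves the embedding theorem from a decomposition lemma (Lemma 3.2), which is proved in Section 4. Section 5 treats projections and Markov kernels, and Section 6 gives the extensions.

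## 2 Definitions

Let $\Delta^{d-1}$ be the set of probability vectors in $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Put $h(p)=(\sqrt{p_i})_i$. The *Hellinger distance* is $d_H(p,q)=|h(p)-h(q)|$. With the convention $0/0=0$,
$$\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}\le 2\,d_H(p,q)^2. \tag{2.1}$$
The *Fisher information* at $p$ in direction $u$ is $I_p(u)=\sum_i u_i^2/p_i$.

Unit vectors in $\mathbb R^k$ within angle $\arcsin(1/\sqrt k)$ of $\mathbf 1/\sqrt k$ are nonnegative. The corresponding distributions form the *inner region* of $\Delta^{k-1}$ [11].

Throughout, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute.

**Distortion.** A map $f$ between metric spaces has *$\varepsilon$-distortion* if, for some $\tau>0$, it multiplies every distance by a factor in $[(1-\varepsilon)\tau,(1+\varepsilon)\tau]$. As in [11], a common scale factor is allowed. The map has *distortion ratio* $D$ if these factors lie in $[\tau,D\tau]$.

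**Rank.** The *rank* of $K\subset\Delta^{d-1}$ is the dimension of its linear span $V$. The mixtures of $r$ distributions have rank at most $r$. In proving upper bounds we may enlarge $K$, so we assume that $K=V\cap\Delta^{d-1}$ and $\dim V=r\ge2$. We also delete any coordinate that vanishes on all of $V$.

**Scale systems.** A *scale system of ratio $M$* is a family of Euclidean norms $\|\cdot\|_{p,j}$ on $V$, indexed by $p\in K$ and *levels* $j=0,1,\dots$, with two properties.

- **(N1)** If $p,q\in K$ and $\|q-p\|_{p,j}\le1/2$, then $\|\cdot\|_{q,j}$ and $\|\cdot\|_{p,j}$ agree within a factor $3$.
- **(N2)** $M^{1/2}\|u\|_{p,j}\le\|u\|_{p,j+1}\le M^2\|u\|_{p,j}$ for all $u\in V$.

For a map $f$ defined near $K$ in $V$, let $\|D^mf(p)\|_j$ be the supremum of $|D^mf(p)[u_1,\dots,u_m]|$ over directions with $\|u_l\|_{p,j}\le1$. A bound on $\|D^mf\|_j$ is meant at every $p\in K$.

**Cells.** For each level, fix a maximal set $\mathcal C_j\subset K$ such that $\|c'-c\|_{c,j}\ge1/12$ for all ordered pairs of distinct $c,c'\in\mathcal C_j$. By (N1) and compactness, the norms at one level are uniformly equivalent, so $\mathcal C_j$ is finite. The *cell* of $c\in\mathcal C_j$ is the convex set
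$$U_c=\{p\in K:\|p-c\|_{c,j}\le1/2\}.$$
Two centers of the same level are *neighbors* if their cells meet.

**Lemma 2.1.** *Each center has at most $C^r$ neighbors, and each $p\in K$ satisfies $\|p-c\|_{c,j}\le1/4$ for some $c\in\mathcal C_j$. There is a $C^3$ map $\chi^j=(\chi_c)_{c\in\mathcal C_j}$, defined near $K$, such that $\sum_c\chi_c^2=1$, each $\chi_c$ vanishes where $\|p-c\|_{c,j}\ge1/2$, and*
$$\|D^m\chi^j\|_j\lesssim r^m\qquad(m=1,2,3).$$
*The same derivative bounds hold for $(\chi_c^2)_c$ as a map into $\ell_1$.*

*Proof.* Norms at neighboring centers agree within a factor $9$. In the norm at $c$, the neighbors of $c$ are therefore $1/108$-separated and lie within distance $5$ of $c$. Comparing volumes bounds their number. By maximality, each $p$ has a center $c$ with $\|p-c\|_{c,j}<1/12$ or $\|p-c\|_{p,j}<1/12$. Then (N1) gives the covering claim.

Let $t_c(p)=(1-4\|p-c\|_{c,j}^2)_+$, let $\phi=(t_c^{4r})_c$, and put $\chi^j=\phi/|\phi|$. On $K$ we have $|\phi|\ge(3/4)^{4r}$ and $\|D^m(t_c^{4r})\|_j\lesssim r^mt_c^{4r-m}$. At most $C^r$ of the $t_c$ are nonzero at a point of $K$, so Hölder's inequality gives
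$$\Big(\sum_ct_c^{2(4r-m)}\Big)^{1/2}\le (C^r)^{m/(8r)}\,|\phi|^{1-m/(4r)}\lesssim|\phi|.$$
Thus $\|D^m\phi\|_j\lesssim r^m|\phi|$, and the chain rule gives the bounds for $\chi^j$. The last statement follows from the product rule and Cauchy–Schwarz. □

## 3 Main Results

**Theorem 3.1.** *Let $K\subset\Delta^{d-1}$ have rank at most $r$, and let $0<\varepsilon<1/2$. For some*
$$k=O\!\left(\frac r{\varepsilon^2}\Big(\log r+\frac1{\sqrt\varepsilon}\Big)\right)$$
*there is a map $F:K\to\mathbb R^{k-1}$ with*
$$(1-\varepsilon)\,d_H(p,q)\le|F(p)-F(q)|\le(1+\varepsilon)\,d_H(p,q)\qquad\text{for all }p,q\in K.$$
*There is also a map from $K$ into the inner region of $(\Delta^{k-1},d_H)$ with $\varepsilon$-distortion.*

The next theorem shows that the usual kinds of map cannot remove the dependence on $d$. Part (a) covers a projection of $h(p)$ followed by normalization, as in [11]. Part (b) covers all Markov kernels.

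**Theorem 3.2.** *For integers $s\ge1$ and $d\ge4s+2$ there is a family $K\subset\Delta^{d-1}$ of rank $4s+2$ with the following properties.*

*(a) If $\Phi$ is a differentiable map from a neighborhood of $h(K)$ in $\mathbb R^d$ to $\mathbb R^k$, and $\Phi\circ h$ has distortion ratio $D$ on $K$, then*
$$k\ge\frac{s\log\big((d-1)/(4s)\big)}{2\log(4D)}.$$

*(b) If an affine map $K\to(\Delta^{k-1},d_H)$ has finite distortion ratio, then $k\ge d-1$.*

*Conversely, every family of rank $r$ admits a linear $\Phi$ with $k=O(\varepsilon^{-2}r\log(d/\varepsilon))$ for which $\Phi\circ h$ has $\varepsilon$-distortion.*

### 3.1 Overview of Proof

It suffices to prove Theorem 3.1 with error $O(\varepsilon)$ for all small $\varepsilon$. The passage from Euclidean space back to the simplex follows the idea of [1].

**Lemma 3.1.** *The ball of radius $3$ in $\mathbb R^{k-1}$ maps into the inner region of $\Delta^{k-1}$ with $\varepsilon$-distortion.*

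*Proof.* Identify $\mathbb R^{k-1}$ with $\mathbf 1^\perp$ and put $\tau=\varepsilon/(10\sqrt k)$. Send $x$ to the unit vector
$$\tau x+\sqrt{1-\tau^2|x|^2}\;\mathbf 1/\sqrt k.$$
The sine of its angle to $\mathbf 1$ is at most $3\tau<1/\sqrt k$, so $h^{-1}$ takes it to the inner region. The second summand is $\varepsilon\tau$-Lipschitz in $x$. □

It remains to construct $F$. Fix
$$\Lambda=9r^3\varepsilon^{-2}e^{1/\sqrt\varepsilon},\qquad M=\Lambda^4,$$
so that $\log M\lesssim\log r+\varepsilon^{-1/2}$. When a pair $p,q$ is understood, write $\delta f=f(q)-f(p)$. The following decomposition is the central step.

**Lemma 3.2.** *There are a scale system of ratio $M$, numbers $\rho_j=\rho_0M^{-j}$, and $C^3$ maps $\Psi_j$ from neighborhoods of $K$ to $\mathbb R^d$ such that the maps $\Theta_j=(\chi_c\Psi_j)_{c\in\mathcal C_j}$ satisfy the following for all $p,q\in K$.*

*(a) $|\Theta_j(p)|\le\varepsilon\rho_j/r$, and $\|D^m\Theta_j\|_j\lesssim M^9\rho_j$ for $m=1,2,3$.*

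*(b) $\sum_j|\delta\Theta_j|^2=(1+O(\varepsilon))\,d_H(p,q)^2$.*

*(c) The numbers $a_j=\rho_j\min\{1,\|q-p\|_{p,j}\}$ satisfy $\sum_ja_j^2\lesssim d_H(p,q)^2$.*

Part (b) gives an embedding into infinitely many dimensions. Part (c) says that we can afford an error of $\varepsilon a_j^2$ at every level while compressing it.

### 3.2 Compressing one level

We need a standard chaining estimate, proved in Appendix A.

**Lemma 3.3.** *Let $A\ge2$ and $n\geq 1$. Suppose $X\subset\mathbb R^N$ has an $\eta$-net of size at most $(A/\eta)^n$ for every $0<\eta\le1$. Let $Q$ be an orthogonal projection of $\mathbb R^k$ with corank at most $n$, and let $G$ be a $k\times N$ matrix of independent centered Gaussians of variance $1/k$. If $k\ge C\varepsilon^{-2}n\log(A/\varepsilon)$, then with probability at least $1-e^{-\varepsilon^2k/C}$,*
$$\big||QGx|-|x|\big|\le\varepsilon(|x|+1)\qquad\text{for all }x\in X.$$

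Put $k_0=\lceil C\varepsilon^{-2}r\log M\rceil$, with $C$ sufficiently large.

**Lemma 3.4.** *Fix a level $j$. For each $c\in\mathcal C_j$, let $Q_c$ be an orthogonal projection of $\mathbb R^{k_0}$ with corank at most $r$. There is a linear map $G$ into $\mathbb R^{k_0}$ such that $f=G\Theta_j$ has the following properties.*

*(a) On $K$, $|f|\lesssim\varepsilon\rho_j/r$ and $\|Df\|_j+\|D^2f\|_j\lesssim M^9\rho_j$.*

*(b) Let $p,q\in K$ with $\|q-p\|_{p,j}\le1/12$. If $Q=I$, or $Q=Q_c$ with $p\in U_c$, then*
$$\big||Q\,\delta f|^2-|\delta\Theta_j|^2\big|\lesssim\varepsilon\big(|\delta\Theta_j|^2+a_j^2\big).$$

*Proof.* Let $X_c$ consist of the vectors
$$\frac{r}{\varepsilon\rho_j}\Theta_j(p),\qquad \frac1{\rho_j}\int_0^1D\Theta_j\big((1-t)p+tq\big)[u]\,dt,\qquad \frac1{\rho_j}D^2\Theta_j(p)[u,v],$$
where $p,q\in U_c$ and $\|u\|_{c,j},\|v\|_{c,j}\le1$. By Lemma 3.2(a), each of the three families is an $O(M^{10})$-Lipschitz image of a subset of a product of at most three $r$-dimensional unit balls. Hence $X_c$ has $\eta$-nets of size $(CM^{10}/\eta)^{3r}$.

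Choose $G$ Gaussian. Call $c$ *bad* if the conclusion of Lemma 3.3 fails on $X_c$ for $Q=I$, or for $Q=Q_{c'}$ with $c'$ a neighbor of $c$. This has probability at most $C^re^{-\varepsilon^2k_0/C}$.

The vectors of $X_c$ are supported on the coordinate blocks indexed by neighbors of $c$, so the event depends only on those columns of $G$. It is thus independent of the collection of all other bad events, apart from at most $C^{2r}$ of them. By the choice of $k_0$ and the Lovász local lemma, some $G$ has no bad center.

Part (a) follows from Lemma 3.2(a), taking $q=p$ in the second family. For (b), choose a center $c_0$ with $\|p-c_0\|_{c_0,j}\le1/4$. Then $q\in U_{c_0}$ by (N1), and every cell containing $p$ is a neighbor of $c_0$. For $q\ne p$, the vector $\delta\Theta_j/(\rho_j\|q-p\|_{c_0,j})$ belongs to $X_{c_0}$. Therefore
$$\big||Q\,\delta f|-|\delta\Theta_j|\big|\le\varepsilon(|\delta\Theta_j|+3a_j),$$
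which implies (b). □

### 3.3 Putting It All Together

*Proof of Theorem 3.1.* Divide the levels into residue classes modulo $40$, and give each class its own copy of $\mathbb R^{k_0}$. Within a class we construct maps $F_j$ in increasing order of $j$.

Let $F_{<j}$ be the sum of the maps already built in the class of $j$. For $c\in\mathcal C_j$, let $Q_c$ project onto the orthogonal complement of $DF_{<j}(c)V$. Take $f_j$ from Lemma 3.4, and set
$$\Pi_j(p)=\sum_{c\in\mathcal C_j}\chi_c(p)^2Q_c,\qquad F_j(p)=\Pi_j(p)f_j(p).$$
Lemmas 2.1 and 3.4(a) give
$$|F_j|\lesssim\varepsilon\rho_j,\qquad\|D^2F_j\|_j\lesssim r^2M^9\rho_j\le M^{10}\rho_j. \tag{3.1}$$
In particular, the sum of the $F_j$ over each class converges on $K$. Let $F:K\to\mathbb R^{40k_0}$ be the direct sum of these $40$ sums.

Fix $p\ne q$, and write $u=q-p$ and $H=d_H(p,q)$. Call $j$ *coarse* if $\|u\|_{p,j}\le1/12$, and *fine* otherwise. By (N2), the coarse levels form a finite initial segment.

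**Fine levels.** At a fine level, $\rho_j\le12a_j\lesssim H$. Since the $\rho_j$ decrease geometrically,
$$\sum_{j\text{ fine}}\big(|\delta F_j|+|\delta\Theta_j|\big)\lesssim\varepsilon H. \tag{3.2}$$

**One coarse level.** For coarse $j$, write
$$\delta F_j=\Pi_j(p)\,\delta f_j+\sum_c\delta(\chi_c^2)\,Q_cf_j(q). \tag{3.3}$$
Integrating the derivative bounds along $[p,q]$, and using (N1), gives
$$|\delta f_j|\lesssim M^9a_j,\qquad |f_j(q)|\sum_c|\delta(\chi_c^2)|\lesssim\frac{\varepsilon\rho_j}{r}\cdot r\|u\|_{p,j}=\varepsilon a_j. \tag{3.4}$$
For every vector $z$,
$$|z|^2\ge|\Pi_j(p)z|^2\ge2\langle z,\Pi_j(p)z\rangle-|z|^2=2\sum_c\chi_c(p)^2|Q_cz|^2-|z|^2.$$
Take $z=\delta f_j$ and apply Lemma 3.4(b) to both ends. Together with (3.3) and (3.4), this yields
$$\big||\delta F_j|^2-|\delta\Theta_j|^2\big|\lesssim\varepsilon\big(|\delta\Theta_j|^2+a_j^2\big). \tag{3.5}$$

**Interaction between coarse levels.** Let $j$ be coarse, and let $c\in\mathcal C_j$ have $p$ or $q$ in its cell. By (N1), every point $x$ of the triangle with vertices $p,q,c$ satisfies $\|x-p\|_{p,j}\le5$. For an earlier level $l$ of the same class, (N2) gives
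$$\|x-p\|_{p,l}\le5M^{-(j-l)/2}\le1/2.$$
The triangle lies in $K$, and the level-$l$ norms on it agree with $\|\cdot\|_{p,l}$ within a factor $3$. Hence (3.1) implies
$$\big|\delta F_l-DF_l(c)[u]\big|\lesssim M^{10-(j-l)/2}a_l.$$
We chose $Q_c$ to annihilate $DF_{<j}(c)[u]$. Summing over the earlier levels $l$ of the class, we get
$$|Q_c\,\delta F_{<j}|\lesssim\sum_lM^{10-(j-l)/2}a_l.$$
This applies to every $c$ that contributes to (3.3). As the $Q_c$ are self-adjoint, (3.3) and (3.4) give
$$|\langle\delta F_{<j},\delta F_j\rangle|\lesssim\sum_lM^{19-(j-l)/2}a_la_j.$$
Here $j-l$ is a positive multiple of $40$. By Cauchy–Schwarz and Lemma 3.2(c),
$$\sum_{j\text{ coarse}}|\langle\delta F_{<j},\delta F_j\rangle|\lesssim\sum_{n\ge1}M^{19-20n}\sum_ja_j^2\lesssim\varepsilon H^2. \tag{3.6}$$

**Conclusion.** Expand the squared norm of the coarse part of $\delta F$. By (3.5), (3.6) and Lemma 3.2, it equals $\sum_{j\text{ coarse}}|\delta\Theta_j|^2+O(\varepsilon H^2)$. By (3.2) and Lemma 3.2(b), we conclude that $|\delta F|^2=(1+O(\varepsilon))H^2$.

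Finally, $d_H\le\sqrt2$, so a translate of $F(K)$ lies in the ball of radius $3$. Lemma 3.1 gives the map into the simplex. □

## 4 Weights and Scales

This section proves Lemma 3.2. At each point and scale we seek a box in which coordinate $i$ may move by some amount $b_i$, together with an ellipsoid that just fits in the box. The ellipsoid weights coordinate $i$ by $w(p_i,b_i)$, where
$$w(t,b)=\frac{b^{1/2}}{(t+b)^{3/2}}.$$
This is of order $1/t$ when $b$ is near $t$, and decays like a power on either side. As the scale varies, each coordinate is therefore charged only a constant multiple of its Fisher information.

**Lemma 4.1.** *For $p\in K$ and $\rho>0$ there is a unique $b=b(p,\rho)\in(0,\infty)^d$ such that*
$$b_i=\max\{|u_i|:u\in V,\ \|u\|_{p,\rho}\le1\},\qquad\text{where}\quad\|u\|_{p,\rho}^2=\rho^{-2}\sum_iw(p_i,b_i)u_i^2.$$
*It has the following properties.*

*(a) $\sum_{i:\,p_i\le b_i}b_i\le3r\rho^2$.*

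*(b) For $\lambda\ge1$ and $u\neq0$, both $b_i(p,\lambda\rho)/b_i(p,\rho)$ and $\|u\|_{p,\rho}/\|u\|_{p,\lambda\rho}$ lie in $[\lambda^{1/2},\lambda^2]$.*

*(c) If $q\in K$ and $\|q-p\|_{p,\rho}\le1/2$, then replacing $p$ by $q$ changes each $b_i$, and the norm, by a factor of at most $3$.*

*Proof.* For $z\in\mathbb R^d$ let
$$N(z)_i=\log\max\Big\{|u_i|:u\in V,\ \sum_le^{z_l}u_l^2\le1\Big\}.$$
The map $N$ reverses the coordinatewise order, and $N(z+t\mathbf 1)=N(z)-\frac t2\mathbf 1$. It is therefore $\frac12$-Lipschitz in $\ell_\infty$. Also,
$$-1\le\frac{\partial\log w}{\partial\log b}\le\frac12. \tag{4.1}$$
The defining equation reads $\log b=(\log\rho)\mathbf 1+N(\log w(p,b))$. Its right side is a contraction in $\log b$, which gives existence and uniqueness.

(a) Let $v^1,\dots,v^r$ be an orthonormal basis for $\|\cdot\|_{p,\rho}$. Then $b_i^2=\sum_l(v^l_i)^2$, so $\sum_iw(p_i,b_i)b_i^2=r\rho^2$. When $p_i\le b_i$, the $i$th term is at least $b_i/3$.

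(b) Let $\ell=\log\lambda$ and $x=\log b(p,\lambda\rho)-\log b(p,\rho)$. Contraction gives $\|x\|_\infty\le2\ell$. Put $\mu=\min_ix_i$. By (4.1), no $\log w(p_i,b_i)$ increases by more than $\max\{\ell,-\mu\}$. Thus
$$\mu\ge\ell-\tfrac12\max\{\ell,-\mu\}.$$
If $-\mu>\ell$, this gives $\mu\ge2\ell$, a contradiction. Hence $\mu\ge\ell/2$, proving the claim for $b$. Now (4.1) shows that each $\log w(p_i,b_i)$ changes by an amount in $[-2\ell,\ell]$, which proves the claim for the norms.

(c) We have $|q_i-p_i|\le b_i/2$. Replacing $p$ by $q$ with $b$ fixed thus changes each $\log w$ by at most $\gamma=\frac32\log2$. By contraction, the fixed point $\log b$ moves by at most $\gamma$. In total each $\log w$ changes by at most $2\gamma$. Both $b$ and the norm therefore change by a factor of at most $e^\gamma<3$. □

By (b), (c) and compactness, we can choose $\rho_0$ so that $b_i(p,\rho_0)>3\Lambda^2$ for all $p\in K$ and all $i$. Set
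$$\rho_j=\rho_0M^{-j},\qquad b^j(p)=b(p,\rho_j),\qquad\|\cdot\|_{p,j}=\|\cdot\|_{p,\rho_j}.$$
These norms form a scale system of ratio $M$. The next lemma includes Lemma 3.2(c).

**Lemma 4.2.** *For $p\in K$ and $u\in V$, we have $\sum_j\rho_j^2\|u\|_{p,j}^2\lesssim I_p(u)$. For $p,q\in K$, we have $\sum_ja_j^2\lesssim d_H(p,q)^2$.*

*Proof.* The numbers $b_i^j$ decrease at least geometrically in $j$, and $w(t,b)\le\min\{b^{1/2}t^{-3/2},1/b\}$. Thus $\sum_jw(p_i,b_i^j)\lesssim1/p_i$, which is the first claim.

For the second, let $u=q-p\ne0$, and let $J$ be the first level with $\|u\|_{p,J}>1$. For $j<J$ we have $b_i^j\ge|u_i|$, so also $\sum_{j<J}w(p_i,b_i^j)\lesssim1/|u_i|$. Consequently
$$\sum_{j<J}a_j^2\lesssim\sum_i\frac{u_i^2}{p_i+|u_i|}.$$
The vector $v=u/\|u\|_{p,J}$ satisfies $|v_i|\le\min\{b_i^J,|u_i|\}$. Since $w(t,b)\le1/(t+b)$,
$$\sum_{j\ge J}a_j^2\lesssim\rho_J^2=\sum_iw(p_i,b_i^J)v_i^2\le\sum_i\frac{v_i^2}{p_i+|v_i|}\le\sum_i\frac{u_i^2}{p_i+|u_i|}.$$
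Now use $p_i+|u_i|\ge(p_i+q_i)/2$ and (2.1). □

We next distribute each coordinate among the levels. As $p_i$ decreases, it is rotated slowly from one level into the next.

*Proof of Lemma 3.2.* Define smoothed thresholds
$$\beta_i^j(p)=\sum_{c\in\mathcal C_j}\chi_c(p)^2\,b_i^j(c).$$
On $K$ they agree with $b_i^j(p)$ within a factor $3$. By Lemmas 2.1 and 4.1,
$$\|D^m\log\beta_i^j\|_j\lesssim r^m\quad(m=1,2,3),\qquad\beta_i^{j+1}\le9\Lambda^{-2}\beta_i^j<\beta_i^j/\Lambda. \tag{4.2}$$
Fix a smooth $\sigma:\mathbb R\to[0,\pi/2]$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. For $p_i>0$ put
$$\alpha_i^j=\sigma\!\left(\frac{\log(\beta_i^j/p_i)}{\log\Lambda}\right),\qquad\omega_i^j=\sin\alpha_i^j\cos\alpha_i^{j+1},\qquad\Psi_j(p)_i=\sqrt{p_i}\;\omega_i^j.$$
For $p_i\le0$ put $\Psi_j(p)_i=0$. This coordinate vanishes unless
$$\beta_i^{j+1}/\Lambda^2\le p_i\le\beta_i^j/\Lambda, \tag{4.3}$$
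so $\Psi_j$ is $C^3$ near $K$.

The angle $\alpha_i^j$ is locally constant unless $p_i$ lies in the *transition interval* $[\beta_i^j/\Lambda^2,\beta_i^j/\Lambda]$. By (4.2), these intervals are disjoint for different $j$, and $\alpha_i^{j+1}>0$ forces $\alpha_i^j=\pi/2$. Hence $(\omega_i^j)^2=\sin^2\alpha_i^j-\sin^2\alpha_i^{j+1}$. We have $\alpha_i^0=\pi/2$ by the choice of $\rho_0$, and $\alpha_i^j=0$ for large $j$. Therefore
$$\sum_j(\omega_i^j)^2=1\qquad\text{whenever }p_i>0. \tag{4.4}$$

**Part (a).** Let $L_j=\{i:p_i\le\beta_i^j/\Lambda\}$. For $i\in L_j$ we have $p_i\le3b_i^j/\Lambda\le b_i^j$. Lemma 4.1(a) gives
$$|\Theta_j(p)|^2\le\sum_{i\in L_j}p_i\le\frac{9r\rho_j^2}\Lambda\le\Big(\frac{\varepsilon\rho_j}r\Big)^2. \tag{4.5}$$
Where (4.3) holds, $|u_i|/p_i\le3\Lambda^2M^2\|u\|_{p,j}$ for all $u\in V$. By this, (4.2) and (N2), the derivatives of order $m\le3$ of $\log p_i$, $\log\beta_i^j$ and $\log\beta_i^{j+1}$ have level-$j$ norm $O(M^{3m})$ there. So the $m$th derivative of the $i$th coordinate of $\Psi_j$ has norm $O(M^{3m}\sqrt{p_i})$, and it vanishes unless $i\in L_j$. By (4.5) and Lemma 2.1, $\|D^m\Theta_j\|_j\lesssim M^{3m}\rho_j$.

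**Part (b).** For $p_i>0$, let $\xi_i(p)=(\omega_i^j\chi^j)_{j\ge0}$. This is a unit vector by (4.4). Grouping the coordinates of the $\Theta_j$ by $i$ gives
$$\sum_j|\delta\Theta_j|^2=d_H(p,q)^2+\sum_{i:\,p_iq_i>0}\sqrt{p_iq_i}\,|\delta\xi_i|^2. \tag{4.6}$$

We first bound the infinitesimal form of the last sum. Since $|\chi^j|=1$,
$$|D\xi_i[u]|^2\lesssim\sum_j|D\alpha_i^j[u]|^2+\sum_j(\omega_i^j)^2\,|D\chi^j[u]|^2.$$
Only levels with $i\in L_j$ contribute. At most one term of the first sum is nonzero. As $\log\Lambda\ge\varepsilon^{-1/2}$, that term satisfies
$$|D\alpha_i^j[u]|^2\lesssim\varepsilon\,u_i^2/p_i^2+r^2\|u\|_{p,j}^2.$$
By (4.5) and Lemma 4.2,
$$\sum_{i:\,p_i>0}p_i\,|D\xi_i(p)[u]|^2\lesssim\varepsilon I_p(u)+\sum_jr^2\|u\|_{p,j}^2\sum_{i\in L_j}p_i\lesssim\varepsilon I_p(u). \tag{4.7}$$

Now let $u=q-p$, $p^t=(1-t)p+tq$, and $\bar t=\min\{t,1-t\}$. We have $p_i^t\ge\sqrt{\bar t\,p_iq_i}$ and $p_i^t\ge\bar t(p_i+q_i)$. The second inequality and (2.1) give $I_{p^t}(u)\le2d_H(p,q)^2/\bar t$. Applying Minkowski's inequality and then (4.7) at $p^t$,
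$$\Big(\sum_{i:\,p_iq_i>0}\sqrt{p_iq_i}\,|\delta\xi_i|^2\Big)^{1/2}\lesssim\int_0^1\bar t^{\,-1/4}\sqrt{\varepsilon I_{p^t}(u)}\,dt\lesssim\sqrt\varepsilon\,d_H(p,q)\int_0^1\bar t^{\,-3/4}\,dt.$$
The last integral is finite, so (4.6) proves (b). Part (c) was proved in Lemma 4.2. □

## 5 Projections and Markov Kernels

The hard family comes from nonnegative polynomials, as in the classical construction of neighborly polytopes. Part (a) then uses the packing argument familiar from sparse recovery.

*Proof of Theorem 3.2.* Put $n=d-1$, and number the coordinates $0,\dots,n$. Let $K=V\cap\Delta^{d-1}$, where
$$V=\{(x,P(1),\dots,P(n)):x\in\mathbb R,\ \deg P\le4s\}.$$
The uniform distribution lies in $K$, so $K$ spans $V$ and has rank $4s+2$.

(a) The vertex $e_0$ lies in $K$. Let $L$ be the derivative of $\Phi$ at $h(e_0)=e_0$, and let $\tau$ be the scale factor of $\Phi\circ h$.

Take $s$-element sets $A,A'\subset\{1,\dots,n\}$, and put $W(y)=\prod_{i\in A\cup A'}(y-i)$. Let $R_A$ be a polynomial of degree less than $2s$ that agrees with $\mathbf 1_A$ on $A\cup A'$. For $\eta>0$ and small $t>0$, the polynomial $t^2(W^2+\eta^2R_A^2)$ defines a point of $K$, with the remaining mass on coordinate $0$. As $t\to0$, the square root of this point is $e_0+tv_A+o(t)$, where $v_A$ has zeroth coordinate $0$ and
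$$(v_A)_i=\sqrt{W(i)^2+\eta^2R_A(i)^2}=|W(i)|+\eta\mathbf 1_A(i)+o(\eta)\qquad(\eta\to0).$$
Construct the corresponding point for $A'$, and apply the distortion bounds to the pair. Letting $t\to0$ and then $\eta\to0$ gives
$$\tau|\mathbf 1_A-\mathbf 1_{A'}|\le|L\mathbf 1_A-L\mathbf 1_{A'}|\le D\tau|\mathbf 1_A-\mathbf 1_{A'}|.$$

A random $s$-set meets a fixed one in at least $s/2$ elements with probability at most $2^s(s/n)^{s/2}$. Greedy selection thus gives at least $(n/(4s))^{s/2}$ sets with pairwise intersections smaller than $s/2$. The images of their indicators under $L$ are $\tau\sqrt s$-separated and have diameter at most $D\tau\sqrt{2s}$. Comparing volumes gives $(n/(4s))^{s/2}\le(4D)^k$.

(b) Let $g$ be the affine map and $q$ the uniform distribution. For $1\le i\le n$, let $p^{(i)}\in K$ have zeroth coordinate $1/2$ and polynomial proportional to $(y-i)^2$. Only its $i$th coordinate vanishes.

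Moving a fraction $t$ of the way from $p^{(i)}$ to $q$ covers Hellinger distance at least $\sqrt{t/d}$. The image moves by $o(\sqrt t)$ unless some coordinate of $g$ vanishes at $p^{(i)}$ but not at $q$. So such a coordinate exists for each $i$.

One coordinate cannot serve two different indices. It would vanish at the midpoint of the two points, which is in the relative interior of $K$. Being affine and nonnegative, it would then vanish identically. Hence $k\ge n$.

For the converse, let $V$ be any subspace of dimension $r$. By homogeneity, every normalized difference of square roots is a unit vector $x=(\sqrt{p_i}-\sqrt{q_i})_i$ with $p,q\in V\cap\mathbb R_+^d$. For $\theta\ge0$, the inequality $x_i>\theta$ holds exactly when both
$$p_i-q_i-\theta^2\qquad\text{and}\qquad(p_i-q_i-\theta^2)^2-4\theta^2q_i$$
are positive. The inequality $-x_i>\theta$ is symmetric.

Let $\theta$ range over the multiples of $\eta/\sqrt d$ in $[0,1]$. This gives $N=O(d^{3/2}/\eta)$ polynomials of degree at most two in $2r$ variables, whose signs determine $x$ to within $\eta$. Such polynomials have at most $(CN)^{2r}$ sign patterns [16]. Lemma 3.3 with $Q=I$ completes the proof. □

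## 6 Other Sample Spaces and Divergences

**Corollary 6.1.** *Theorem 3.1 holds for any family of probability measures, on any measurable space, whose linear span has dimension at most $r$. Its Euclidean conclusion also holds with $d_H^2$ replaced by the Jensen–Shannon divergence or by the triangular divergence $\sum_i(p_i-q_i)^2/(p_i+q_i)$.*

*Proof.* First take a finite sample space. Up to a constant factor, each of the two divergences equals
$$\mathcal D(p,q)=\sum_i|\varphi(p_i)-\varphi(q_i)|^2,\qquad\varphi(t)=\big(\sqrt t\,e^{\mathrm i\theta\log t}\big)_\theta\in L^2(\nu),$$
for a probability measure $\nu$ on $\mathbb R$ with exponentially decaying density [19, 1].

For $x,y>0$ and $\lambda=\log(x/y)$, frequency $\theta$ contributes
$$(\sqrt x-\sqrt y)^2+2\sqrt{xy}\,(1-\cos\theta\lambda),\qquad\text{and}\qquad\sqrt{xy}\,\lambda^2\le4(\sqrt x-\sqrt y)^2.$$
Thus $d_H^2\le\mathcal D\lesssim d_H^2$. Moreover, replacing $\theta$ by $\theta'$ changes the contribution by at most $4|\theta^2-\theta'^2|(\sqrt x-\sqrt y)^2$. Rounding $\theta$ toward zero on a suitable finite grid therefore changes $\mathcal D$ by a factor $1\pm\varepsilon$, without increasing any absolute moment of $\nu$. We may then assume that $\varphi$ takes values in a finite-dimensional space, with $|\varphi(t)|=\sqrt t$ and $|\varphi^{(m)}(t)|\lesssim t^{1/2-m}$ for $m\le3$.

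Use $\varphi(p_i)$ in place of $\sqrt{p_i}$ in the definition of $\Psi_j$. The proof of Lemma 3.2(a) is unchanged. In (4.6), the main term becomes $\mathcal D(p,q)$. The coefficient $\sqrt{p_iq_i}$ becomes the real inner product $\langle\varphi(p_i),\varphi(q_i)\rangle$, which is no larger in absolute value. The rest of the proof applies as written.

On a general measurable space, each of the three divergences is the increasing limit of its values on finite partitions, ordered by refinement. Passing to a partition does not increase the rank. Apply the finite result to each partition, and translate the image so that one fixed measure goes to the origin. All these maps take values in a fixed compact ball. By Tychonoff's theorem they have a pointwise convergent subnet, and its limit satisfies the required inequalities. For Hellinger distance, Lemma 3.1 again returns the image to a simplex. □

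## A From Covering Numbers to Uniform Bounds

*Proof of Lemma 3.3.* For fixed $x\ne0$, the quantity $\sqrt k\,|QGx|/|x|$ is the norm of a standard Gaussian vector of some dimension $k'\in[k-n,k]$. Its mean lies between $\sqrt{k'-1}$ and $\sqrt{k'}$. Gaussian concentration gives
$$\Pr\Big[\big||QGx|-|x|\big|>\Big(t+\frac{n+1}k\Big)|x|\Big]\le2e^{-kt^2/2}.$$

Let $\eta_l=2^{-l}\varepsilon/100$, and let $X_l$ be an $\eta_l$-net of the assumed size. We require that
$$\big||QGy|-|y|\big|\le\varepsilon|y|/2\qquad(y\in X_0),$$
$$|QG(y-y')|\le(l+2)|y-y'|\qquad(l\ge1,\ y\in X_l,\ y'\in X_{l-1}).$$
By the assumption on $k$, the probability that some requirement fails is at most
$$2(A/\eta_0)^ne^{-k\varepsilon^2/32}+\sum_{l\ge1}2(A/\eta_l)^{2n}e^{-kl^2/2}\le e^{-\varepsilon^2k/C}.$$

Suppose that none fails. For $x\in X$, let $x_l$ be a nearest point of $X_l$. Then $|x_l-x_{l-1}|\le3\eta_l$, so
$$|QG(x-x_0)|\le\sum_{l\ge1}3(l+2)\eta_l=12\eta_0.$$
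It follows that
$$\big||QGx|-|x|\big|\le13\eta_0+\tfrac\varepsilon2(|x|+\eta_0)\le\varepsilon(|x|+1).\qquad\square$$
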